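# The Complete Problem Under Uncertainty: A Proof From One Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the two-stage linear program with recourse matrix $(I,-I)$, a right-hand side of finite mean, and penalties satisfying $q^++q^-\ge 0$. Wets reduced it to a separable convex program and gave a Frank–Wolfe algorithm for continuous marginal distributions. After the usual elimination of the second stage, we derive both results from one elementary inequality. The convergence proof uses no duality, derivative, subsequence or lemma on recursions. It shows that the computable error bound tends to zero along the whole sequence.

Convergence is proved when the linear subproblems have optimal solutions and these are chosen from a bounded set, for instance among the extreme points. Wets's argument uses the same two conditions, and we show by examples that neither can be dropped.

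## I. INTRODUCTION

The *complete problem* of [1], now called the problem with simple recourse, is

$$(1)\qquad \text{Minimize } z(x)\quad\text{over}\quad K=\{x\in R^n \mid Ax=b,\ x\ge 0\},$$

where

$$(2)\qquad z(x)=cx+E\,\inf\{q^+y^++q^-y^- \mid y^+-y^-=\xi-Tx,\ \ y^+\ge0,\ y^-\ge 0\}.$$

The supply $Tx$ is fixed before the demand $\xi=(\xi_1,\dots,\xi_{\bar m})$ is known. Shortage and surplus are then charged at the rates $q^+$ and $q^-$.

We write $T_i$ for the $i$th row of $T$, and set
$$a_+=\max(a,0),\qquad \tilde q=q^++q^-,\qquad F_i(s)=\text{Prob}\{\xi_i\le s\}.$$
Each $\xi_i$ is assumed to have a finite mean $\bar\xi_i$. Its support has infimum $\alpha_i$ and supremum $\beta_i$, possibly infinite. The $\xi_i$ may be dependent, and $K$ may be unbounded.

No statement of [1] is labelled a theorem. Its main result has two parts, and we prove both.

* **The equivalent program.** If $\tilde q\ge0$, then (1) is a separable convex program with an explicit objective. The objective is continuous, and it is differentiable if the $F_i$ are continuous. See (4), (9) and (11).
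* **The algorithm.** If in addition the $F_i$ are continuous, repeated linearization with exact line search drives $z$ to its minimum, provided the linear subproblems are solvable and their chosen solutions stay bounded. See (14).

The two provisos hold automatically when $K$ is bounded. In [1], the first is incorrectly deduced from the solvability of (1). Appendix I gives a counterexample and a modified algorithm that needs neither proviso. The second enters [1] through an appeal to extreme points in the proof of its Proposition (43). Appendix II shows that convergence can fail without it.

Section II derives the equivalent program, and Section III evaluates it for particular distributions. Section IV proves convergence and compares the argument with earlier ones. The entire convergence proof consists of (4), (6), (13) and (14).

## II. THE SEPARABLE CONVEX EQUIVALENT

### A. Elimination of the second stage

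This first step is standard; see [2, §3.1]. Let

$$(3)\qquad Q_i(s)=q_i^+(\bar\xi_i-s)+\tilde q_i\,E(s-\xi_i)_+ .$$

**(4) Proposition:** If $\tilde q\ge0$, then $z(x)=cx+\sum_i Q_i(T_ix)$ for every $x$. Otherwise $z\equiv-\infty$.

Put $s=T_ix$ and substitute $y_i^+=y_i^-+\xi_i-s$ in (2). The constraints on the $i$th pair become $y_i^-\ge(s-\xi_i)_+$, and its cost becomes $q_i^+(\xi_i-s)+\tilde q_iy_i^-$. If $\tilde q_i<0$, this cost is unbounded below. If $\tilde q_i\ge0$, the smallest admissible $y_i^-$ is optimal. Sum over $i$ and take expectations. ∎

From now on, $\tilde q\ge0$.

### B. The inequality

Define

$$(5)\qquad \pi_i(s)=q_i^+-\tilde q_iF_i(s)\in[-q_i^-,q_i^+],\qquad g(x)=c-\sum_i\pi_i(T_ix)\,T_i .$$

**(6) Proposition:** For all real $s,t$ and all $x,x'\in R^n$,

$$(7)\qquad Q_i(t)\ge Q_i(s)-\pi_i(s)(t-s),$$

$$(8)\qquad z(x')\ge z(x)+g(x)(x'-x).$$

The number $a_+$ is at least $a$ and at least $0$. Hence
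$$(t-\xi_i)_+\ \ge\ (t-\xi_i)\,\mathbf 1_{\{\xi_i\le s\}}\ =\ (s-\xi_i)_++(t-s)\,\mathbf 1_{\{\xi_i\le s\}} .$$
Take expectations and substitute in (3) to get (7). Summing (7) with $s=T_ix$ and $t=T_ix'$ gives (8), by (4). ∎

**(9) Proposition:** $Q_i$ is convex and Lipschitz continuous. At every continuity point $s$ of $F_i$, it has derivative $-\pi_i(s)$.

Equality holds in (7) when $s=t$. Thus $Q_i$ is a maximum of affine functions, and so is convex. Using (7) also with $s$ and $t$ exchanged, we see that for $t\ne s$ the quotient $[Q_i(t)-Q_i(s)]/(t-s)$ lies between $-\pi_i(s)$ and $-\pi_i(t)$. By (5) it is bounded, and it tends to $-\pi_i(s)$ as $t\to s$ if $F_i$ is continuous at $s$. ∎

Problem (1) therefore has the same value and the same optimal $x$ as the separable convex program
$$\text{Minimize }\ cx+\sum_iQ_i(\chi_i)\quad\text{subject to}\quad x\in K,\ \ Tx=\chi .$$

### C. The form with bounded variables

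In [1] the two linear ends of $Q_i$ receive variables of their own. This form also follows from (7).

**(10) Proposition:** For every real $s$,
$$Q_i(s)=\min\{Q_i(u)+q_i^+v+q_i^-w \mid s=u-v+w,\ \ \alpha_i\le u\le\beta_i,\ \ v,w\ge0\}.$$

For admissible real $u,v,w$, (7) and (5) give
$$Q_i(s)\le Q_i(u)+\pi_i(s)(v-w)\le Q_i(u)+q_i^+v+q_i^-w .$$
By (3), $Q_i$ is affine with slope $-q_i^+$ on $(-\infty,\alpha_i]$ and with slope $q_i^-$ on $[\beta_i,\infty)$. So equality holds when $u$ is the point of $[\alpha_i,\beta_i]$ nearest to $s$, with $v=(u-s)_+$ and $w=(s-u)_+$. ∎

When the $\alpha_i$ are finite, put $\chi_{i1}=v+\bar\xi_i-\alpha_i$, $\chi_{i2}=u-\alpha_i$ and $\chi_{i3}=w$. We obtain the program [1, (24)]:

$$(11)\qquad\begin{aligned}\text{Minimize}\quad& cx+\sum_i\big[q_i^+\chi_{i1}+q_i^-\chi_{i3}+\phi_i(\chi_{i2})\big]\\ \text{subject to}\quad& x\in K,\qquad T_ix+\chi_{i1}-\chi_{i2}-\chi_{i3}=\bar\xi_i,\\ &\chi_{i1}\ge\bar\xi_i-\alpha_i,\qquad 0\le\chi_{i2}\le\beta_i-\alpha_i,\qquad \chi_{i3}\ge0,\end{aligned}$$

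where $\phi_i(r)=-q_i^+r+\tilde q_iE(\alpha_i+r-\xi_i)_+$. By (10), the minimum of this objective for fixed $x\in K$ is attained and equals $z(x)$. Hence (1) and (11) have the same optimal $x$.

If $\alpha_i=-\infty$, the minimizer found in (10) has $v=0$. Deleting $v$ gives the form in [1, Appendix I].

## III. PARTICULAR DISTRIBUTIONS

Only the expectation in (3) remains to be computed.

**A. Finite support.** If $\xi_i$ takes the values $\xi_i^\ell$ with probabilities $f_i^\ell$, that expectation is $\sum_\ell f_i^\ell(s-\xi_i^\ell)_+$. Thus $Q_i$ is convex and piecewise linear. When this holds for all $i$, the problem is a linear program.

**B. Uniform distribution.** For $0\le r\le\beta_i-\alpha_i$,
$$\phi_i(r)=-q_i^+r+\frac{\tilde q_i\,r^2}{2(\beta_i-\alpha_i)} .$$
When this holds for all $i$, (11) is a quadratic program. In [1] this observation is credited to Beale.

**C. Exponential distribution.** With rate $\nu_i$ and $r\ge0$,
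$$\phi_i(r)=q_i^-r-\frac{\tilde q_i}{\nu_i}\,(1-e^{-\nu_ir}).$$

## IV. THE ALGORITHM FOR CONTINUOUS MARGINALS

Throughout this section every $F_i$ is continuous. No density is required.

### A. Convergence

The algorithm of [1] is the method of Frank and Wolfe [3] with exact line search. Start at $x^0\in K$. Given $x^k$, find an optimal solution $\bar x^k$ of the linear program

$$(12)\qquad \text{Minimize }\ g(x^k)\,x\quad\text{over}\quad x\in K .$$

Then let $x^{k+1}$ minimize $z$ on the segment $[x^k,\bar x^k]$. The *gap* at step $k$ is $\gamma_k=g(x^k)(x^k-\bar x^k)$.

Each $F_i$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. For any fixed $D\ge 0$, therefore,
$$\Omega_D(\lambda):=D\sum_i\tilde q_i\sup_{|s-t|\le\lambda D}|F_i(s)-F_i(t)|\ \longrightarrow\ 0\qquad\text{as }\lambda\downarrow0 .$$

**(13) Proposition:** If $|T_id|\le D$ for all $i$, and $\lambda>0$, then for every $x$
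$$z(x)-z(x-\lambda d)\ \ge\ \lambda\,[\,g(x)d-\Omega_D(\lambda)\,].$$

Put $w=x-\lambda d$. Inequality (8), based at $w$, gives $z(x)-z(w)\ge\lambda\,g(w)d$. By (5),
$$g(x)d-g(w)d=\sum_i\tilde q_i\,[F_i(T_ix)-F_i(T_iw)]\,T_id\ \le\ \Omega_D(\lambda).\qquad ∎$$

**(14) Proposition:** Suppose that each program (12) encountered has an optimal solution, and that the chosen solutions $\bar x^k$ form a bounded sequence. Then $z^\circ=\inf_K z$ is finite, and
$$0\le z(x^k)-z^\circ\le\gamma_k,\qquad \gamma_k\to0 .$$

For $x\in K$, (8) and the choice of $\bar x^k$ give
$$z(x)\ge z(x^k)+g(x^k)(x-x^k)\ge z(x^k)-\gamma_k .$$
This proves the finiteness of $z^\circ$ and the error bound. The nonincreasing sequence $z(x^k)$ therefore converges.

All iterates lie in the convex hull of $x^0$ and the $\bar x^k$, so one number $D$ bounds every $|T_i(x^k-\bar x^k)|$. Fix $\lambda\in(0,1]$. The line search does at least as well as the point $x^k-\lambda(x^k-\bar x^k)$, so (13) gives

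$$(15)\qquad \gamma_k\ \le\ \frac{z(x^k)-z(x^{k+1})}{\lambda}+\Omega_D(\lambda).$$

Hence $\limsup_k\gamma_k\le\Omega_D(\lambda)$. Let $\lambda\downarrow0$. ∎

The boundedness hypothesis holds whenever the $\bar x^k$ are extreme points, as with the simplex method, because $K$ has only finitely many. The iterates are then bounded, and by continuity of $z$ all their cluster points are optimal.

### B. Optimality and stopping

**(16) Proposition:** A point $x\in K$ is optimal if and only if $g(x)(x-\bar x)\le0$ for all $\bar x\in K$. If this fails for some $\bar x\in K$, the segment $[x,\bar x]$ contains a strictly better point.

Sufficiency is (8). For the rest, apply (13) with $d=x-\bar x$ and small $\lambda$. ∎

The stopping rule of [1] compares $z(x^k)$ with $L_k=\max_{\ell\le k}[z(x^\ell)-\gamma_\ell]$. Under the hypotheses of (14), we have $L_k\le z^\circ$ and $0\le z(x^k)-L_k\le\gamma_k$. Every positive tolerance is therefore reached. Averaging (15) bounds the number of steps needed:
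$$\min_{0\le k<N}\gamma_k\le\frac{z(x^0)-z^\circ}{N\lambda}+\Omega_D(\lambda)\qquad(0<\lambda\le1).$$

### C. Earlier proofs

**1. Wets's approach.** The proof in [1] dualizes the second stage and computes $Q_i$ on three intervals. It then establishes continuity and differentiability, and deduces (8) from them and convexity. Convergence is proved by contradiction, using at each step an intermediate point where the slope takes a prescribed value. The gaps are shown to tend to zero along a subsequence.

**2. The approach through general theorems.** The shortest route we found in the literature starts from (3), establishes that $z$ is convex and continuously differentiable [2], and applies Xu's Theorem 3.2 [4] on the convex hull of $x^0$ and the extreme points. Xu writes the increment of the objective as an integral of its derivative. He introduces trial steps $\tau_k\to0$ with $\sum\tau_k=\infty$, derives a perturbed recursion for the error, and finishes with a quoted lemma on such recursions. His conclusion concerns the objective values.

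Other proofs for continuous gradients extract convergent subsequences and use closed maps or the mean value theorem [5, 6, 7]. The familiar short proof of the $O(1/k)$ rate [8] needs bounded curvature, which continuity of the $F_i$ does not supply.

**3. The present approach.** Inequality (8) is obtained directly, before any regularity of $z$ is known. Based at the iterate, it bounds the error. Based at a trial point, it bounds the decrease. Compared with the route through [4], this removes the differentiation of the expectation and the integral remainder. A fixed trial step then removes the auxiliary sequence and the recursion lemma, and it also yields $\gamma_k\to0$.

The individual devices are not new:

* Proposition (4) is the textbook calculation, and (7) is the usual subgradient inequality for expected surplus.
* Comparison with a trial step goes back to [3].
* The supporting inequality at an intermediate point appears in Wets's own proof of [1, (43)].
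* Bounding the gap by the decrease in one step is classical for this method; see [9] and, with averaging, [10].

The simplification consists in arranging these devices so that the other steps become unnecessary. The saving is large relative to [1] and more modest relative to [2] combined with [4].

## APPENDIX I

Solvability of (1) does not imply solvability of (12), contrary to the statement following [1, (38)]. Take $K=[0,\infty)$, $c=0$, $T=1$, $q^+=q^-=1$, and $\xi$ uniform on $[0,1]$. Then $z(x)=E|x-\xi|$ attains its minimum at $1/2$. But $g(0)=-1$, so (12) is unbounded at $x^0=0$.

This obstacle is known for the Frank–Wolfe method, as is the remedy of restricting to compact subsets; see [11]. The following version needs only finite means, $\tilde q\ge0$, continuous $F_i$, and a starting point $x^0\in K$.

Let $K_r=\{x\in K\mid\sum_jx_j\le r\}$, and begin with a positive integer $r$ such that $x^0\in K_r$. Run the algorithm on $K_r$ until the gap is at most $1/r$, and call the current point $x^{(r)}$. Continue from that point on $K_{r+1}$.

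Each $K_r$ is compact and convex, so the proof of (14) applies to it. Every stage therefore ends, and
$$\inf_Kz\ \le\ z(x^{(r)})\ \le\ \min_{K_r}z+\frac1r .$$
Since the sets $K_r$ increase to $K$, we have $z(x^{(r)})\to\inf_Kz$.

## APPENDIX II

We show that (14) can fail for unbounded choices of $\bar x^k$, even when (1) and every program (12) are solvable.

Take $K=\{x\in R^3\mid x\ge0\}$, $c=(0,0,1)$, $Tx=(x_1,x_2)$, $q^+=(0,0)$ and $q^-=(1,1)$. Both demands will have a continuous distribution function $F$ with $F(1)=0$ and $F(2)=1$. Then
$$z(x)\ge x_3,\qquad \min_Kz=z(0)=0,\qquad g(x)=(F(x_1),F(x_2),1)\ge0 .$$
In particular, (12) always has optimal value $0$.

Put $u_k=4^{-(k+2)^2}$ for $k\ge-1$, and $\rho_0=1$. For $k\ge0$, put
$$\theta_k=\frac{1-u_k}{1+u_k},\qquad \rho_{k+1}=\theta_k\rho_k,\qquad p_k=\frac{\rho_k-\rho_{k+1}}{u_{k-1}+u_{k+1}}=\frac{2\rho_k\,4^{-(2k+3)}}{(1+u_k)(1+u_{k+1}/u_{k-1})}.$$
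Since $\sum u_k<\infty$, the $\rho_k$ decrease to a positive limit. The last denominator lies between $1$ and $4$, so $p_0<1$ and $0<p_{k+1}\le p_k/4$. Linear interpolation of the values
$$F(1)=0,\qquad F(1+u_{k+1})=p_k\quad(k\ge0),\qquad F(2)=1$$
thus defines a continuous distribution function.

Let $x^k=(1+u_k,\ 1-u_{k-1},\ \rho_k)$ for even $k$. For odd $k$, use the same formula with the first two coordinates exchanged. We check that this sequence is a run of the algorithm. By symmetry, it suffices to consider even $k$.

The second coordinate of $g(x^k)$ is zero, so $(0,N,0)$ solves (12) for every $N\ge0$. The choice
$$N=\frac{1+u_{k+1}-\theta_k(1-u_{k-1})}{1-\theta_k}>0$$
gives $x^{k+1}=\theta_kx^k+(1-\theta_k)(0,N,0)$. Moreover $g(x^{k+1})=(0,p_k,1)$, so
$$g(x^{k+1})(x^{k+1}-x^k)=p_k(u_{k+1}+u_{k-1})-(\rho_k-\rho_{k+1})=0 .$$
By (8), $x^{k+1}$ minimizes $z$ on the segment from $x^k$ to $(0,N,0)$. The sequence is therefore a run of the algorithm, yet $z(x^k)\ge\lim_j\rho_j>0$ for all $k$.
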